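\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{prop}[dfn]{Proposition}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}[dfn]{Example}
\newtheorem{rem}[dfn]{Remark}
\newtheorem{con}[dfn]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{The Worst-Case Gain of Multi-Step Inertial Extrapolation in Three-Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much $m$ inertial terms with constant coefficients can improve the worst-case behaviour of the Davis--Yin and Douglas--Rachford splitting methods in Hilbert spaces. Under an explicit positivity condition on the parameters, we find the exact leading term of the worst-case residual of the last iterate. We then optimize over all real inertial parameters and all positive relaxation parameters. Compared with the best method without inertia, the asymptotic number of iterations is divided by $\frac{16}{27}(m+2)+O(m^{-1/2})$. One inertial term gains nothing, whereas for the unrelaxed two-step inertial Douglas--Rachford method the optimal factor is $(103+19\sqrt{19})/81\approx2.29$. Finally, we prove a trade-off between memory and iterations with absolute constants: if $m\ge2$ and $n\ge 20m\log m$, the smallest squared residual that can be guaranteed from iteration $n$ onwards is of order $1/(mn)$.
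\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Let $A,B:H\to2^H$ be maximal monotone, with resolvents $J_{\gamma A}=(I+\gamma A)^{-1}$ and $J_{\gamma B}$. Let $C:H\to H$ be $\eta$-cocoercive, that is, $\ip{Cx-Cy}{x-y}\ge\eta\|Cx-Cy\|^2$ for all $x,y\in H$. We are concerned with the inclusion
\begin{equation}\label{prob}
0\in Ax+Bx+Cx .
\end{equation}
Davis and Yin \cite{DY} solve \eqref{prob} by iterating $x_{n+1}=(1-\rho)x_n+\rho Tx_n$, where
\begin{equation}\label{T}
T=I-J_{\gamma B}+J_{\gamma A}\circ(2J_{\gamma B}-I-\gamma C\circ J_{\gamma B}).
\end{equation}
For $C=0$ this is the Douglas--Rachford method. The worst case of such iterations is well understood. Gu and Yang \cite{GY} found the tight bound for the squared residual of a firmly nonexpansive iteration; it is asymptotic to $1/(en)$ when the initial distance to a fixed point is $1$. Lieder \cite{Lthesis} obtained tight bounds for a range of constant relaxation parameters.

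Inertial methods evaluate the operator at an extrapolated point. The choice $x_n+\theta(x_n-x_{n-1})$ was analysed for the proximal point method by Alvarez and Attouch \cite{AA}, and for Douglas--Rachford splitting by Bo\c t, Csetnek and Hendrich \cite{BCH}. Longer memory was considered in \cite{CG,Dong}. Iyiola, Jolaoso and Shehu \cite{IJS} proved weak convergence of the two-step method
\begin{equation}\label{two}
\begin{cases}
y_n=x_n+\theta(x_n-x_{n-1})+\delta(x_{n-1}-x_{n-2}),\\
x_{n+1}=(1-\rho)y_n+\rho Ty_n,
\end{cases}
\end{equation}
for a region of constants $\theta\ge0$, $\delta\le0$ and $\rho>0$.

\medskip\noindent
\textbf{Do further inertial steps accelerate?}
Method \eqref{two} is motivated in \cite{IJS} by the following observation of Poon and Liang \cite{PL1,PL2}.

\begin{exm}\label{ex}
On two intersecting lines in $\R^2$, the Douglas--Rachford method is slowed down by $(\theta,\delta)=(0.3,0)$. In the same experiment it is sped up by $(\theta,\delta)=(0.4,-0.2)$; see \cite[Section 3.2]{PL1}.
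\end{exm}

This concerns one linear problem. It leaves open whether a second inertial term improves the guarantee over \emph{all} problems \eqref{prob}, and what a third or an $m$-th term would add. Estimates of order $1/n$ for squared residuals of inertial schemes are available, for instance in \cite{IS,MFP}, but we know of none whose constant improves on the tight bound without inertia. The order $1/n^2$ is reached by other methods, whose coefficients change with $n$ \cite{BN,Kim,Lieder}, and that order is optimal \cite{PR}. The question here is what memory alone achieves when the coefficients are constant, as in \eqref{two}.

\medskip\noindent
\textbf{Our contribution.}
We answer this question for any number $m$ of inertial terms.
\begin{itemize}
\item Theorem \ref{rate} gives the exact asymptotic worst-case constant of each scheme satisfying Condition \ref{CON}. It is a rational function of the parameters.
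\item Theorem \ref{opt} shows that the best speed-up over the non-inertial method is $\frac{16}{27}(m+2)+O(m^{-1/2})$. Corollary \ref{cor} treats \eqref{two}. In particular, the two-step parameters of Example \ref{ex} give a speed-up of exactly $25/16$ over the whole problem class.
\item Theorem \ref{finite} shows that the order $1/(mn)$ is reached after $O(m\log m)$ iterations. It cannot be improved as a guarantee from iteration $n$ onwards, even by parameters tuned to $n$.
\end{itemize}
The upper bounds on the residual use only that $T$ is averaged, so they hold for general inertial Krasnoselskii--Mann iterations.

\medskip\noindent
\textbf{Outline.}
Section \ref{S2} collects the tools. Section \ref{S3} contains the main results and their proofs. Section \ref{S4} evaluates them for specific parameters, and Section \ref{S5} lists what remains open.

\section{Preliminaries}\label{S2}

We write $\D$ for the open unit disc and $F(T)$ for the set of fixed points of $T$. We fix $\gamma\in(0,2\eta)$ and put $\beta=2\eta/(4\eta-\gamma)$. The Douglas--Rachford case is included as $C=0$, $\eta=\infty$, $\beta=1/2$.

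\begin{prop}[\cite{DY}]\label{avg}
One has $T=(1-\beta)I+\beta N$ with $N$ nonexpansive, and the solution set of \eqref{prob} is $J_{\gamma B}(F(T))$.
\end{prop}

For $r=(y-Ty)/(2\beta)$ and $r'=(y'-Ty')/(2\beta)$, nonexpansiveness of $N$ reads
\begin{equation}\label{mono}
\ip{r-r'}{(y-r)-(y'-r')}\ge0 .
\end{equation}
The constant $\beta$ is tight \cite{HRY}. We need the following explicit form of this fact.

\begin{lem}\label{rot}
For every $\xi\in\R$ there is a problem \eqref{prob} on $\mathbb C=\R^2$ for which $(I-T)/(2\beta)$ is multiplication by $1/(1+i\xi)$.
\end{lem}

\begin{proof}
Let $\nu=\gamma/\eta\in[0,2)$, so that $1/(2\beta)=1-\nu/4$. Choose $t>0$ with $t+(\nu-2)/(8t)=\xi/(2\beta)$, and put $b=(\nu-2)/(4t)$. Let $\gamma A=\gamma B$ be multiplication by $ib$, and let $\gamma C$ be multiplication by $\nu/(1+2it)$. Then $A,B$ are maximal monotone and $C$ is $\eta$-cocoercive. For $w=\frac12+it$ and $y=(1+ib)w=(1+i\xi)/(2\beta)$ we have $J_{\gamma B}y=w$ and $2w-y-\gamma Cw=(1+ib)(w-1)$. Hence $y-Ty=1$. Since $T$ is complex linear, the claim follows.
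\end{proof}

\begin{lem}[Herglotz]\label{herg}
Let $h$ be holomorphic in $\D$ with $\re h>0$ and $h(0)=1$. Then $h(z)=\int\frac{\omega+z}{\omega-z}\,d\pi(\omega)$ for a probability measure $\pi$ on the unit circle, and $\pi(\{1\})=\lim_{x\uparrow1}\frac{1-x}{2}h(x)$. In particular, $|h(z)|\le\frac{1+|z|}{1-|z|}$.
\end{lem}

For a real power series $K(z)=\sum_i k_iz^i$ and a sequence $(f_j)_{j\ge0}$ in $H$, we write $(Kf)_j=\sum_{i=0}^jk_if_{j-i}$.

\begin{lem}\label{pos}
Let $K$ be holomorphic in $\D$ with $\re K\ge\varepsilon\ge0$. For all $b_0,\dots,b_n\ge0$,
\[
\sum_{j=0}^nb_j\ip{f_j}{(Kf)_j}\ge\varepsilon\sum_{j=0}^nb_j\|f_j\|^2-\sum_{j=0}^n\sum_{i=0}^j|k_i|\,|b_j-b_{j-i}|\,\|f_j\|\,\|f_{j-i}\| .
\]
\end{lem}

\begin{proof}
If all $b_j=1$, apply Parseval's identity to $K(tz)$ and $\sum_{j\le n}f_jz^j$, and let $t\uparrow1$. In general, apply this case to $\sqrt{b_j}f_j$ and use $|b_j-\sqrt{b_jb_{j-i}}|\le|b_j-b_{j-i}|$.
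\end{proof}

\section{Our Contributions}\label{S3}

\subsection{Motivations from Linear Multistep Methods}

Let $m\ge0$, $\theta_1,\dots,\theta_m\in\R$ and $\rho>0$. For $n\ge0$ we consider
\begin{equation}\label{ALG}
\begin{cases}
y_n=x_n+\sum_{j=1}^m\theta_j(x_{n+1-j}-x_{n-j}),\\
x_{n+1}=(1-\rho)y_n+\rho Ty_n .
\end{cases}
\end{equation}

\begin{asm}\label{ASM}
The method starts at rest, that is, $x_n=x_0$ for $n<0$. There is $x^*\in F(T)$ with $\|x_0-x^*\|\le1$.
\end{asm}

Put $r_n=(y_n-Ty_n)/(2\beta)$. We measure the performance of \eqref{ALG} by
\[
W_n=\sup\frac{\|y_n-Ty_n\|^2}{\beta^2}=\sup4\|r_n\|^2,
\qquad
\sigma=\frac{4}{e\,\limsup_{n\to\infty}nW_n}.
\]
The supremum is over all $H,A,B,C,x_0$ satisfying Assumption \ref{ASM}, with $\gamma$ and $\eta$ fixed. We call $\sigma$ the \emph{speed-up}; as we shall see, the best method without inertia has $\sigma=1$. Let $\sigma_m$ be the supremum of $\sigma$ over all $\theta_1,\dots,\theta_m\in\R$ and $\rho>0$.

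Set $\lambda=\beta\rho$, $\tau=1-2\lambda$ and
\[
g(z)=1-\sum_{j=1}^m\theta_jz^j,\qquad p(z)=(1-z)g(z),\qquad h(z)=\tau+\frac{2\lambda}{p(z)} .
\]
The differences $u_n=x_n-x_{n-1}$ satisfy $u_{n+1}=\sum_j\theta_ju_{n+1-j}-2\lambda r_n$. Moreover $y_n-r_n=x_{n+1}-\tau r_n$. Therefore, as formal power series,
\begin{equation}\label{gen}
\sum_{n\ge0}(y_n-r_n)z^n=\frac{x_0}{1-z}-h(z)\sum_{n\ge0}r_nz^n .
\end{equation}
For the problem of Lemma \ref{rot} with $x_0=1$ we have $y_n-r_n=i\xi r_n$, and so
\begin{equation}\label{rotgen}
\sum_{n\ge0}r_nz^n=\frac1{(1-z)(h(z)+i\xi)}=\frac{g(z)}{2\lambda+(\tau+i\xi)p(z)} .
\end{equation}

We call the parameters \emph{stable} if $h$ is holomorphic with $\re h>0$ in $\D$. Since $h(0)=1$, Lemma \ref{herg} then shows that the zeros of $p$ on the unit circle are simple. It also shows that, with $s=g(1)$,
\begin{equation}\label{split}
h(z)=a\,\frac{1+z}{1-z}+K(z),\qquad a=\frac\lambda s\in(0,1],\qquad \re K\ge0\ \text{ in }\D .
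\end{equation}
The rational function $K$ is regular at $1$, and
\begin{equation}\label{K1}
K(0)=1-a,\qquad K(1)=\tau+a+2a\,\frac{g'(1)}s .
\end{equation}
The rate will be governed by the number
\begin{equation}\label{kappa}
\kappa=aK(1)=\frac\lambda s\Big(1-2\lambda+\frac\lambda s-\frac{2\lambda}{s^2}\sum_{j=1}^mj\theta_j\Big),
\qquad s=1-\sum_{j=1}^m\theta_j .
\end{equation}

\begin{con}\label{CON}
The polynomial $g$ has no zero in $\overline\D$, and $K(z)=h(z)-\frac\lambda s\frac{1+z}{1-z}$ has positive real part on the unit circle.
\end{con}

\begin{rem}
(a) Condition \ref{CON} gives $s>0$ and $\re K>0$ on $\overline\D$, so it implies stability.

(b) For $m=0$ we have $K=1-\lambda$ and $\kappa=\lambda(1-\lambda)$. Condition \ref{CON} becomes the usual requirement $\rho<1/\beta$.

(c) Stability is Dahlquist's A-stability, with \eqref{ALG} viewed as a one-leg multistep method for the monotone relation \eqref{mono}. That such a linear condition controls nonlinear monotone problems is classical, as is the use of positive convolutions to prove it \cite{Dah,NO}. Rotations were used to test inertial parameter ranges in \cite{CP}. Our new results concern the sharp rate and its optimization.
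\end{rem}

\subsection{Convergence Analysis}

For stable parameters, put $r_{-1}=0$ and
\begin{gather*}
v_0=x_0-x^*,\qquad v_{n+1}=v_n-2ar_n,\qquad d_n=r_n-r_{n-1},\\
E_n=\|v_n\|^2,\qquad M_n=\|r_n\|^2 .
\end{gather*}

\begin{lem}\label{basic}
For stable parameters,
\begin{align}
E_n-E_{n+1}&\ge4a\ip{r_n}{(Kr)_n}&&(n\ge0),\label{I}\\
a(M_{n-1}-M_n)&\ge\ip{d_n}{(Kd)_n}&&(n\ge1).\label{II}
\end{align}
Moreover, $aM_n\le M_0$ for all $n$.
\end{lem}

\begin{proof}
By \eqref{gen} and \eqref{split},
\begin{equation}\label{rep}
y_n-r_n-x^*=\tfrac12(v_n+v_{n+1})-(Kr)_n .
\end{equation}
Inequality \eqref{mono} for the pair $y_n,x^*$ gives \eqref{I}. The difference of \eqref{rep} at $n$ and $n-1$ is $-a(r_n+r_{n-1})-(Kd)_n$, so \eqref{mono} for the pair $y_n,y_{n-1}$ gives \eqref{II}. Finally, $\sum_{j=0}^n\ip{d_j}{(Kd)_j}\ge0$ by Lemma \ref{pos}, and the term $j=0$ equals $(1-a)M_0$. Summing \eqref{II} yields $a(M_0-M_n)\ge-(1-a)M_0$.
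\end{proof}

In the rest of this subsection, constants in $O(\cdot)$ depend only on $\lambda,\theta_1,\dots,\theta_m$. Under Condition \ref{CON}, $K$ is holomorphic on a neighbourhood of $\overline\D$. We may thus fix $q\in(0,1)$ with $(i+1)|k_i|=O(q^i)$. For a sequence $f$ we put $f_j^*=\sum_{i=0}^jq^i\|f_{j-i}\|$.

\begin{lem}\label{apriori}
Under Assumption \ref{ASM} and Condition \ref{CON}, we have $E_n\le1$ and
\begin{equation}\label{ap}
\sum_{j\ge0}(r_j^*)^2+\sup_{j\ge0}\,(j+1)(r_j^*)^2+\sum_{j\ge0}(j+1)(d_j^*)^2=O(1).
\end{equation}
The sequence $(x_n)$ converges weakly to a point of $F(T)$.
\end{lem}

\begin{proof}
Let $\varepsilon=\min_{\overline\D}\re K>0$. Summing \eqref{I} and using Lemma \ref{pos} gives $E_{n+1}+4a\varepsilon\sum_{j\le n}M_j\le1$. Next multiply \eqref{II} at index $j$ by $j$ and sum. Lemma \ref{pos} with $b_j=j$ gives
\[
anM_n+\varepsilon\sum_{j\le n}j\|d_j\|^2\le a\sum_{j<n}M_j+\Big(\sum_ii|k_i|\Big)\sum_{j\le n}\|d_j\|^2=O(1),
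\]
because $\sum_j\|d_j\|^2\le4\sum_jM_j$. Now \eqref{ap} follows from $(f_j^*)^2\le(1-q)^{-1}\sum_iq^i\|f_{j-i}\|^2$ and $j+1\le(i+1)(j-i+1)$.

The right-hand side of \eqref{I} is absolutely summable, so $E_n$ converges. Since $r_n\to0$ and $(Kr)_n\to0$, identity \eqref{rep} shows that $\|x_n-x^*\|$ converges. The same argument applies to any fixed point in place of $x^*$. Weak convergence follows from the demiclosedness of $I-T$ and Opial's lemma \cite{BC}.
\end{proof}

\begin{thm}\label{rate}
For method \eqref{ALG} the following hold.
\begin{itemize}
\item[(i)] If the parameters are not stable, then $(W_n)$ is unbounded, and $\sigma=0$.
\item[(ii)] If they are stable, then $\liminf_n nW_n\ge1/(e\kappa)$, where $1/0=\infty$. Thus $\sigma\le4\kappa$.
\item[(iii)] Under Condition \ref{CON},
\[
W_n\le\frac{1+O(n^{-1/3})}{e\kappa n}.
\]
Thus $nW_n\to1/(e\kappa)$ and $\sigma=4\kappa$.
\end{itemize}
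\end{thm}

\begin{proof}
(i) For $\re\zeta\ge0$, let $R_n(\zeta)$ be the $n$-th Taylor coefficient of $1/((1-z)(h(z)+\zeta))$. It is a polynomial in $1/(1+\zeta)$. By \eqref{rotgen} and the maximum principle, $4|R_n(\zeta)|^2\le W_n$. If the parameters are not stable, there is a regular point $z_0\in\D$ of $h$ with $\re h(z_0)\le0$; note that such points exist near any pole. For $\zeta=-h(z_0)$ the series has radius of convergence less than $1$, so its coefficients are unbounded.

\medskip
(ii) Choose $R>1$ such that all zeros of $p$ in $|z|\le R$ lie on the unit circle. Let $\xi\to+\infty$ in \eqref{rotgen}. The poles solve $p(z)=-2\lambda/(\tau+i\xi)$. Hence in $|z|\le R$ there is one simple pole within $O(1/\xi)$ of each zero of $p$, and there is no other pole. By stability, none of them lies in $\D$.

The residue at a pole $z$ is $g(z)/((\tau+i\xi)p'(z))$. It has modulus $(1+o(1))/\xi$ at the pole $z_*$ near $1$. At the other poles, which are near zeros of $g$, it is $O(\xi^{-2})$. Integration over $|z|=R$ gives, uniformly in $n$,
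\[
|r_n|=\frac{1+o(1)}{\xi}\,|z_*|^{-n-1}+O(\xi^{-2})+O(\xi^{-1}R^{-n}).
\]
By \eqref{split}, $z_*=(Z+a)/(Z-a)$ with $Z=K(z_*)+i\xi$. Therefore
\[
|z_*|^2=1+\frac{4a\re Z}{|Z-a|^2}=1+\frac{4\kappa+o(1)}{\xi^2}.
\]
Taking $\xi^2=4n/t$ with $t>0$ fixed, we obtain $4n|r_n|^2\to te^{-\kappa t}$. The supremum of this limit over $t$ is $1/(e\kappa)$.

\medskip
(iii) We combine \eqref{I} and \eqref{II} with weights that make all interior terms cancel. Let $n$ be large, and put $\ell=\lceil n^{2/3}\rceil$, $L=n-\ell$ and $c=K(1)>0$. For $\ell\le j\le n$ put
\[
t_j=\frac{j-\ell}L,\qquad P_j=(1-t_j)e^{t_j},\qquad Q_j=t_je^{t_j},
\]
and let $Q_j=0$ for $j<\ell$. Sums without limits run over $\ell\le j\le n$. The symbols $\simeq$ and $\gtrsim$ denote equality and inequality up to an additive error $O(\ell^{-1/2})$.

\emph{Step 1: replacing $K$ by $c$.} With $f_{-1}=0$, summation by parts gives
\[
(Kf)_j-cf_j=-\sum_{i=0}^j\Big(\sum_{l>i}k_l\Big)(f_{j-i}-f_{j-i-1}).
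\]
Hence $\|(Kr)_j-cr_j\|=O(d_j^*)$ and $\|(Kv)_j-cv_j\|=O(r_j^*+q^j)$. By \eqref{ap}, $\sum(d_j^*)^2=O(1/\ell)$. The Cauchy--Schwarz inequality and \eqref{ap} now yield
\begin{equation}\label{err}
\begin{gathered}
\sum\big|\ip{r_j}{(Kr)_j}-cM_j\big|\simeq0,\qquad
\sum\big|\ip{d_j}{(Kv)_j-cv_j}\big|\simeq0,\\
\frac1L\sum\big|\ip{v_j}{(Kv)_j}-cE_j\big|\simeq0 .
\end{gathered}
\end{equation}
In particular, \eqref{I} gives
\begin{equation}\label{Iw}
\sum P_j(E_j-E_{j+1})\gtrsim4\kappa\sum P_jM_j .
\end{equation}

\emph{Step 2: the mixed terms.} From $v_j=v_{j+1}+2ar_j$ we get
\begin{align*}
\ip{v_j}{d_j}&=\ip{v_{j+1}}{r_j}-\ip{v_j}{r_{j-1}}+2aM_j,\\
\ip{v_j}{(Kd)_j}&=\ip{v_{j+1}}{(Kr)_j}-\ip{v_j}{(Kr)_{j-1}}+2a\ip{r_j}{(Kr)_j}.
\end{align*}
For $j\ge\ell-1$, both $r_j$ and $(Kr)_j$ have norm $O(\ell^{-1/2})$ by \eqref{ap}. The weights $Q_j$ are monotone and bounded. So the telescoping terms, multiplied by $Q_j$ and summed, contribute $O(\ell^{-1/2})$. Together with \eqref{err} this gives
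\begin{equation}\label{mixed}
\sum Q_j\ip{d_j}{(Kv)_j}\simeq\sum Q_j\ip{v_j}{(Kd)_j}\simeq2\kappa\sum Q_jM_j .
\end{equation}

\emph{Step 3: completing a square.} Apply Lemma \ref{pos} to $f_j=d_j-v_j/(2cL)$ and $b_j=LQ_j$. Here $|b_j-b_{j-i}|\le2e\,i$, and this difference vanishes for $j\le\ell$. The error term of the lemma is thus $O(\sum(f_j^*)^2)=O(1/\ell+1/L)$. Hence $4cL\sum Q_j\ip{f_j}{(Kf)_j}\gtrsim0$. We expand this and use \eqref{II}, \eqref{err} and \eqref{mixed}:
\begin{equation}\label{IIw}
\begin{aligned}
4\kappa L\sum Q_j(M_{j-1}-M_j)&\ge4cL\sum Q_j\ip{d_j}{(Kd)_j}\\
&\gtrsim8\kappa\sum Q_jM_j-\frac1L\sum Q_jE_j .
\end{aligned}
\end{equation}

\emph{Step 4: cancellation.} We have $P_\ell=1$, $P_n=Q_\ell=0$ and $Q_n=e$. By Taylor's formula,
\[
L(P_j-P_{j-1})=-Q_j+O(1/L),\qquad L(Q_{j+1}-Q_j)=P_j+2Q_j+O(1/L).
\]
Summation by parts and Lemma \ref{apriori} give
\begin{align*}
\sum P_j(E_j-E_{j+1})&\simeq E_\ell-\frac1L\sum Q_jE_j,\\
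L\sum Q_j(M_{j-1}-M_j)&\simeq-eLM_n+\sum(P_j+2Q_j)M_j .
\end{align*}
When we add \eqref{Iw} and \eqref{IIw}, all sums cancel, and $E_\ell-4e\kappa LM_n\gtrsim0$ remains. Since $E_\ell\le1$ and $L=n(1-O(n^{-1/3}))$, the claim follows.
\end{proof}

\subsection{Optimal Inertial Parameters}

By Theorem \ref{rate}, we have to find out how large $\kappa$ can be. The number of inertial terms enters through a count of zeros.

\begin{lem}\label{zeros}
Let the parameters be stable, let $x\in[0,1)$, and put $\mu=\frac{1-x}{1+x}h(x)$. Then
\[
4\kappa\le\frac{16}{27}\,\mu^2\Big(m+\frac2{1-x}\Big)+\mu\max\{\tau,0\}.
\]
\end{lem}

\begin{proof}
We may assume $K\not\equiv0$. Then $K(x)>0$, so $\mu>a$. The polynomial
\[
\Psi(z)=\mu(1+z)g(z)-2\lambda-\tau p(z)
\]
has degree at most $m+1$. By \eqref{K1},
\[
\Psi(1)=2s(\mu-a)>0,\qquad\Psi'(1)=\frac sa\big(\mu K(1)-\tau(\mu-a)\big).
\]
The function $\varphi=(h-\mu)/(h+\mu)$ maps $\D$ into $\D$ and fixes $x$. It satisfies
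\[
z-\varphi(z)=\frac{\Psi(z)}{g(z)(h(z)+\mu)},
\]
so it is not the identity. By the Schwarz lemma, it has no other fixed point in $\D$, and $\varphi'(x)\ne1$. Thus $x$ is the only zero of $\Psi$ in $\D$, and it is simple.

Each of the at most $m$ other zeros $z_j$ satisfies $\re\frac1{1-z_j}\le\frac12$. Hence $\Psi'(1)/\Psi(1)\le\frac m2+\frac1{1-x}$, which is equivalent to
\[
\kappa\le a\Big(1-\frac a\mu\Big)\Big(a\Big(m+\frac2{1-x}\Big)+\tau\Big).
\]
It remains to use $a^2(1-a/\mu)\le4\mu^2/27$ and $0\le a(1-a/\mu)\le\mu/4$.
\end{proof}

For the converse we take $\lambda=1/2$. Write $[G]$ for the mean of a function $G$ over the unit circle.

\begin{lem}\label{constr}
Let $G$ be a strictly positive cosine polynomial of degree at most $m$, regarded as a function on the unit circle. There is a scheme \eqref{ALG} with $\lambda=1/2$ for which $\re p$ is a positive multiple of $|1-z|^2G$ on the circle. It satisfies Condition \ref{CON}, and
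\begin{equation}\label{ratio}
\sigma=\frac{G(1)\,\big[|1-z|^2G\big]^2}{4[G]^3}.
\end{equation}
\end{lem}

\begin{proof}
Normalize $G$ so that $[|1-z|^2G]=1$. Let $p$ be the real polynomial of degree at most $m+1$ with $\re p=|1-z|^2G$ on the circle. Then $p(0)=1$ and $p(1)=0$, so $g=p/(1-z)$ defines $\theta_1,\dots,\theta_m$. Also $\re p>0$ on $\overline\D\setminus\{1\}$.

Write $p=\sum_{j\ge1}c_j(1-z^j)$. Then $G=\frac12\sum_jc_j|1+z+\dots+z^{j-1}|^2$, so $s=\sum_jjc_j=2[G]>0$. Thus $g$ has no zero in $\overline\D$. Since $h=1/p$, we have $\re K=G/|g|^2>0$ on the circle, including at $z=1$ by continuity. Finally, $\sigma=4\kappa=2G(1)/s^3$, which is \eqref{ratio}.
\end{proof}

\begin{thm}\label{opt}
For every $m\ge1$,
\[
\frac{16}{27}(m+2)\cos^4\frac\pi{m+2}\ \le\ \sigma_m\ \le\ \frac{16}{27}(m+2)+\min\Big\{1,\frac3{\sqrt{m+3}}\Big\}.
\]
In particular, $\sigma_m=\frac{16}{27}(m+2)+O(m^{-1/2})$. The lower bound holds already for the schemes with $\beta\rho=1/2$ that satisfy Condition \ref{CON}. Every scheme with $\beta\rho\ge1/2$ has $\sigma\le\frac{16}{27}(m+2)$.
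\end{thm}

\begin{proof}
\emph{Upper bounds.} By Theorem \ref{rate} it suffices to bound $\Delta=4\kappa-\frac{16}{27}(m+2)$ for stable parameters. Lemma \ref{zeros} with $x=0$ gives $\Delta\le\max\{\tau,0\}<1$. This settles the case $\beta\rho\ge1/2$.

Now let $\tau>0$. The polynomial
\[
S=1+\frac\tau\lambda\,p=\frac{h+\tau}{h-\tau}
\]
satisfies $|S|>1$ in $\D$, and $S(0)=\frac{1+\tau}{1-\tau}$. Harnack's inequality for $\log|S|$ gives $S(1/3)\ge\sqrt{S(0)}$. Since $h=\tau(S+1)/(S-1)$, we get $h(1/3)\le1+\sqrt{1-\tau^2}$. So for $x=1/3$ we have $\mu^2\le1-\tau^2/2$, and Lemma \ref{zeros} gives
\[
\Delta\le\frac{16}{27}+1-\frac8{27}(m+3)\tau^2 .
\]
If $\Delta>0$, this forces $(m+3)\tau^2<9$. Then $\Delta\le\tau<3/\sqrt{m+3}$.

\emph{Lower bound.} Put $k=m+2$ and $\omega=\frac{2\pi}k\lfloor\frac{k-1}2\rfloor\in(0,\pi)$. Let
\[
\alpha_j=1-2\cos\Big(j\omega+\frac\pi3\Big),\qquad D(z)=\sum_{j=1}^{k-1}\alpha_jz^{j-1}.
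\]
Then $\alpha_0=\alpha_k=0$. Both $e^{i\omega}$ and $e^{2i\omega}$ are $k$-th roots of unity different from $1$. Summation over a period therefore gives
\[
D(1)=k,\qquad[|D|^2]=3k,\qquad\big[|1-z|^2|D|^2\big]=8k\sin^2\frac\omega2 .
\]
Apply Lemma \ref{constr} to $G=|D|^2+\varepsilon$ and let $\varepsilon\downarrow0$. The speed-up tends to
\begin{equation}\label{low}
\frac{16}{27}\,k\sin^4\frac\omega2 .
\end{equation}
Since $\pi-\omega\le2\pi/k$, the proof is complete.
\end{proof}

We now specialize to the method of \cite{IJS}.

\begin{cor}\label{cor}
For the two-step method \eqref{two} the following hold.
\begin{itemize}
\item[(i)] If $\delta\ge0$, then $\sigma\le1$ for all $\theta\in\R$ and $\rho>0$. Moreover, $\sigma_0=\sigma_1=1$.
\item[(ii)] Let $\beta\rho=1/2$. If $\Gamma(x)=1-\theta+\delta-2(\theta+\delta)x-4\delta x^2$ is positive on $[-1,1]$, then Condition \ref{CON} holds and
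\[
\sigma=\frac{1-3\theta-5\delta}{(1-\theta-\delta)^3}.
\]
\item[(iii)] For $\beta\rho=1/2$, the supremum of $\sigma$ over $(\theta,\delta)\in\R^2$ is $(103+19\sqrt{19})/81$. It is approached by $t(\theta_*,\delta_*)$ as $t\uparrow1$, where
\[
(\theta_*,\delta_*)=\frac{(1+4\chi,\,-1)}{2(1+2\chi+2\chi^2)}\approx(0.590,-0.382),\qquad\chi=\frac{\sqrt{19}-3}{10}.
\]
\end{itemize}
\end{cor}

\begin{proof}
For stable parameters, \eqref{kappa} becomes
\begin{equation}\label{k2}
\kappa=a-a^2\Big(2s+\frac{2(1+\delta)}s-3\Big),\qquad s=1-\theta-\delta>0 .
\end{equation}

(i) If $\delta\ge0$, the bracket is at least $1$, so $\kappa\le a-a^2\le1/4$. The choice $\theta=\delta=0$, $\lambda=1/2$ has $\sigma=1$.

(ii) Direct expansion gives $\re p(e^{it})=(1-\cos t)\Gamma(\cos t)$. Since a real polynomial is determined by its real part on the circle, Lemma \ref{constr} applies. With $a=1/(2s)$, formula \eqref{k2} gives $4\kappa=(3s-2-2\delta)/s^3$.

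(iii) Stability implies $\re p\ge0$ on the circle. Hence $0\le\Gamma(\chi)=s-2(1-s)\chi+2\delta(1-2\chi^2)$, and so
\[
4\kappa\le\frac{2(1-\chi)}{1-2\chi^2}\cdot\frac{(2+3\chi)s-(1+2\chi)}{s^3}.
\]
Over $s>0$, the right-hand side is largest at
\[
s_*=\frac{3(1+2\chi)}{2(2+3\chi)}=\frac{1+2\chi^2}{1+2\chi+2\chi^2},
\]
where the second equality is equivalent to $10\chi^2+6\chi=1$. The pair $(\theta_*,\delta_*)$ has $s=s_*$ and the polynomial $\Gamma_*(x)=-4\delta_*(x-\chi)^2$. It therefore gives equality, with value
\[
\frac{\Gamma_*(1)}{s_*^3}=\frac{2(1+\chi-2\chi^3)^2}{(1+2\chi^2)^3}=\frac{103+19\sqrt{19}}{81}.
\]
For $0\le t<1$, the pair $t(\theta_*,\delta_*)$ has $\Gamma=1-t+t\Gamma_*>0$, and (ii) applies.
\end{proof}

\subsection{Bounds for a Finite Number of Iterations}

So far the parameters were fixed while $n\to\infty$. The next result is uniform in $m$, in $n$ and in the parameters.

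\begin{thm}\label{finite}
Let $m\ge1$.
\begin{itemize}
\item[(i)] For $\rho=1/\beta$ and $\theta_j=-(m+1-j)/(m+1)^2$, we have
\[
W_n\le\frac{72+60m^2e^{-n/(10m)}}{m(n+1)}\qquad(n\ge0).
\]
\item[(ii)] There is an absolute constant $c_0>0$ such that every scheme \eqref{ALG} satisfies $\sup_{k\ge n}W_k\ge c_0/(mn)$ for all $n\ge m$.
\end{itemize}
Consequently, for $n\ge\max\{m,\,20m\log m\}$,
\[
\frac{c_0}{mn}\le\inf_{\theta_1,\dots,\theta_m,\rho}\ \sup_{k\ge n}W_k\le\frac{132}{mn}.
\]
\end{thm}

\begin{proof}
(i) Here $x_{n+1}=Ny_n$, and $y_n$ is a convex combination of past iterates, as in Mann's mean value method (see \cite{CG}). Each of $x_{n-1},\dots,x_{n-m}$ has weight $(m+1)^{-2}$, and $x_n$ has the remaining weight, which is at least $3/4$. Put $\pi_0=1$ and $\pi_j=-\theta_j$, so that $\sum_{j=0}^m\pi_j\le3/2$. Define
\[
V_n(f)=\sum_{j=0}^m\pi_j\|f_{n-j}\|^2,\qquad D_n(f)=\sum_{j=1}^m\|f_n-f_{n-j}\|^2 .
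\]
Nonexpansiveness of $N$ and the identity for the squared norm of a convex combination give
\begin{equation}\label{V}
V_{n+1}(f)\le V_n(f)-\frac3{4(m+1)^2}D_n(f).
\end{equation}
This holds for $f_n=x_n-x^*$ when $n\ge0$, and for $f_n=u_n=x_n-x_{n-1}$ when $n\ge1$.

The first case yields $\sum_nD_n(x)\le2(m+1)^2$. We average the inequality
\[
\|x_n-x_{n-m-1}\|^2\le2\|x_n-x_{n-j}\|^2+2\|x_{n-j}-x_{n-m-1}\|^2
\]
over $1\le j\le m$ and sum over $n$. This gives $\sum_n\|x_n-x_{n-m-1}\|^2\le8(m+1)^2/m$.

Put $U_k=V_k(u)$. From
\[
(m+1)u_n=x_n-x_{n-m-1}+\sum_{j=1}^m(u_n-u_{n-j})
\]
and the second case of \eqref{V}, we obtain $\sum_{n\ge k}\|u_n\|^2\le\frac{16}m+\frac{8m}3U_k$ for $k\ge1$. Since the $\pi_j$ decrease,
\[
\Sigma_k:=\sum_{n\ge k}U_n\le\frac32\sum_{n\ge k}\|u_n\|^2+mU_k\le\frac{24}m+5mU_k .
\]
As $U_k=\Sigma_k-\Sigma_{k+1}$, it follows that $\Sigma_{k+1}-\frac{24}m\le(1-\frac1{5m})(\Sigma_k-\frac{24}m)$. With $U_1\le4$ we get
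\[
\Sigma_{k+1}\le\frac{24}m+20m\,e^{-k/(5m)}\qquad(k\ge0).
\]
The sequence $(U_k)_{k\ge1}$ is nonincreasing, so $U_{n+1}\le2\Sigma_{\lceil n/2\rceil+1}/(n+1)$. Finally, $Ny_n-y_n=\sum_{j=0}^m\pi_ju_{n+1-j}$. Hence $4\|r_n\|^2\le\frac32U_{n+1}$, which proves (i).

\medskip
(ii) By Theorem \ref{rate}(i) we may assume stability. We first control $h$ near $1$, using the device behind Sz\'asz's inequality for polynomials without zeros in a half-plane \cite{Sz}.

Since $g$ has no zero in $\D$, we have $g'(1)/s\le m/2$. Then $K(1)\ge0$ and \eqref{K1} give $\tau\ge-a(m+1)$ and $g'(1)/s\ge-1/a$. Put $\Lambda=m+1+1/a$, so that $|\tau|\le a\Lambda\le m+2$. The polynomial
\[
\Phi=1+\frac\Lambda s\,p=\frac p{2\lambda}(h-\tau+2a\Lambda)
\]
has no zero in $\D$. Thus $\Phi(1+t)=\prod_{j=1}^{m+1}(1-\alpha_jt)$ with $\re\alpha_j\ge-1/2$. Comparing coefficients, we find
\[
\sum_j\alpha_j=\Lambda,\qquad\sum_j\alpha_j^2=\Lambda^2+2\Lambda\frac{g'(1)}s\ge-\Lambda^2 .
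\]
Hence $\sum_j|\re\alpha_j|\le\Lambda+m+1\le2\Lambda$, and
\[
\sum_j|\alpha_j|^2=2\sum_j(\re\alpha_j)^2-\sum_j\alpha_j^2\le9\Lambda^2 .
\]
The inequality $|1-\zeta|^2\le\exp(|\zeta|^2-2\re\zeta)$ now gives $|\Phi(z)|^2\le e^{11}$ for $|1-z|\le1/\Lambda$. On the boundary of this disc, $|g/s|=|\Phi-1|$. Since $2+e^{11/2}<250$, the Schwarz lemma yields $|g(z)/s-1|\le250\Lambda|1-z|$ in the disc. Therefore
\begin{equation}\label{near}
\Big|h(z)-\frac{2a}{1-z}\Big|\le X:=1001\,a\Lambda\qquad\text{if }|1-z|\le\frac1{500\Lambda}.
\end{equation}

Put $Y=\sqrt{8nX}$, $Z=X+iY$ and $z=1-2a/Z$. Then \eqref{near} applies and gives $|h(z)-iY|\le2X$. Also $1-|z|^2=4a(X-a)/|Z|^2$, so $1-|z|\ge aX/|Z|^2$. Consider the problem of Lemma \ref{rot} with $\xi=-Y$ and $x_0=1$. By Lemma \ref{basic}, $|r_k|\le|r_0|/\sqrt a\le1/(aY)$ for all $k$. Evaluating \eqref{rotgen} at $z$, we obtain
\[
\frac{|Z|}{4aX}\le\Big|\sum_{k\ge0}r_kz^k\Big|\le\frac n{aY}+\frac{|Z|^2}{aX}\sup_{k\ge n}|r_k| .
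\]
Since $n/Y=Y/(8X)\le|Z|/(8X)$, it follows that $\sup_{k\ge n}|r_k|\ge1/(8|Z|)$. Thus
\[
\sup_{k\ge n}W_k\ge\frac1{16X(X+8n)} .
\]
As $X\le3003m$ and $m\le n$, this proves (ii).
\end{proof}

\section{Numerical Illustrations}\label{S4}

The values in this section are evaluations of the formulas above; no simulations are involved.

\begin{exm}
Table \ref{tab} lists two-step schemes with $\beta\rho=1/2$, which covers the unrelaxed Douglas--Rachford method. In each row $\Gamma>0$ on $[-1,1]$, so Corollary \ref{cor}(ii) gives the exact speed-up. The ordering seen in Example \ref{ex} is thus also the ordering of the worst cases over all problems. The third row shows that the parameter region of \cite{IJS} contains schemes that improve on every one-step scheme.

\begin{table}[ht]
\centering
\caption{Exact worst-case speed-up of method \eqref{two} for $\beta\rho=1/2$.}\label{tab}
\begin{tabular}{ccccl}
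\toprule
$\theta$&$\delta$&$\Gamma(x)$&$\sigma$&\\
\midrule
$0.3$&$0$&$0.7-0.6x$&$100/343$&Example \ref{ex}\\
$0$&$0$&$1$&$1$&no inertia\\
$1/8$&$-1/8$&$0.75+0.5x^2$&$5/4$&within \cite[Condition 3.2]{IJS}\\
$0.4$&$-0.2$&$0.4-0.4x+0.8x^2$&$25/16$&Example \ref{ex}\\
$0.5$&$-0.4$&$0.1-0.2x+1.6x^2$&$500/243$&\\
\bottomrule
\end{tabular}
\end{table}
\end{exm}

\begin{exm}
The bounds for longer memory are close already for moderate $m$. For $\beta\rho=1/2$, Theorem \ref{opt} and \eqref{low} place the best speed-up in $[2.42,2.97]$ for $m=3$, in $[6.25,6.52]$ for $m=9$, and in $[15.89,16]$ for $m=25$.
\end{exm}

\section{Final Remarks}\label{S5}

A second inertial term improves the worst case of three-operator splitting, but only if its coefficient is negative. With $m$ terms the best speed-up grows linearly, with slope $16/27$, so no fixed number of terms changes the order $1/n$. On the other hand, Theorem \ref{finite}(i) with $m=\lfloor n/(20\log n)\rfloor$ gives $W_n=O(n^{-2}\log n)$. Constant coefficients with long memory thus come within a logarithm of the optimal order in \cite{PR}.

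Two questions are left open. We have determined $\sigma_m$ up to an error tending to zero, but not in closed form for $m\ge2$. We also do not know the exact order of the trade-off in Theorem \ref{finite} when $m\le n<20m\log m$.

\begin{thebibliography}{99}

\bibitem{AA} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001).

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BCH} R. I. Bo\c t, E. R. Csetnek and C. Hendrich, Inertial Douglas--Rachford splitting for monotone inclusion problems, \emph{Appl. Math. Comput.} 256 (2015).

\bibitem{BN} R. I. Bo\c t and D.-K. Nguyen, Fast Krasnosel'ski\u\i--Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, \emph{SIAM J. Numer. Anal.} 61 (2023).

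\bibitem{CG} P. L. Combettes and L. E. Glaudin, Quasinonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, \emph{SIAM J. Optim.} 27 (2017).

\bibitem{CP} D. Cortild and J. Peypouquet, Krasnoselskii--Mann iterations: inertia, perturbations and approximation, arXiv:2401.16870.

\bibitem{Dah} G. Dahlquist, G-stability is equivalent to A-stability, \emph{BIT} 18 (1978).

\bibitem{DY} D. Davis and W. Yin, A three-operator splitting scheme and its optimization applications, \emph{Set-Valued Var. Anal.} 25 (2017).

\bibitem{Dong} Q. L. Dong, J. Z. Huang, X. H. Li, Y. J. Cho and Th. M. Rassias, MiKM: multi-step inertial Krasnosel'ski\u\i--Mann algorithm and its applications, \emph{J. Global Optim.} 73 (2019).

\bibitem{GY} G. Gu and J. Yang, Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems, \emph{SIAM J. Optim.} 30 (2020).

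\bibitem{HRY} X. Huang, E. K. Ryu and W. Yin, Tight coefficients of averaged operators via scaled relative graph, arXiv:1912.01593.

\bibitem{IJS} O. S. Iyiola, L. O. Jolaoso and Y. Shehu, Three-operator splitting method with two-step inertial extrapolation, arXiv:2410.01099.

\bibitem{IS} O. S. Iyiola and Y. Shehu, Convergence results of two-step inertial proximal point algorithm, \emph{Appl. Numer. Math.} 182 (2022).

\bibitem{Kim} D. Kim, Accelerated proximal point method for maximally monotone operators, \emph{Math. Program.} 190 (2021).

\bibitem{Lthesis} F. Lieder, \emph{Projection Based Methods for Conic Programming: Optimal First Order Complexity and Norm Constrained Quasi Newton Methods}, PhD thesis, Universit\"at D\"usseldorf, 2018.

\bibitem{Lieder} F. Lieder, On the convergence rate of the Halpern-iteration, \emph{Optim. Lett.} 15 (2021).

\bibitem{MFP} J. J. Maul\'en, I. Fierro and J. Peypouquet, Inertial Krasnoselskii--Mann iterations, arXiv:2210.03791.

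\bibitem{NO} O. Nevanlinna and F. Odeh, Multiplier techniques for linear multistep methods, \emph{Numer. Funct. Anal. Optim.} 3 (1981).

\bibitem{PR} J. Park and E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{Proc. 39th International Conference on Machine Learning}, 2022.

\bibitem{PL1} C. Poon and J. Liang, Trajectory of alternating direction method of multipliers and adaptive acceleration, arXiv:1906.10114.

\bibitem{PL2} C. Poon and J. Liang, Geometry of first-order methods and adaptive acceleration, arXiv:2003.03910.

\bibitem{Sz} O. Sz\'asz, On sequences of polynomials and the distribution of their zeros, \emph{Bull. Amer. Math. Soc.} 49 (1943).

\end{thebibliography}

\end{document}
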